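# How Many Parameters Can One Network Support? A Dichotomy for Collective Classification

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The best parameter for a Markov network classifier changes with the proportion of observed labels. We ask how large a single, partially labeled network must be before a learner can match exact inference under the best member of a $d$-parameter family, at that same proportion. We assume nothing about the true labels, and we allow interactions of any fixed strength on any bounded-degree graph. For two classes and homophilous links, $O(d)$ nodes suffice. For three homophilous classes, or two classes with links of both signs, the answer is $d^2$ up to logarithmic factors. Thus the effective sample size of an $n$-node network is $n$ in the first case and $\sqrt n$ in the others. The main step is an average-case analysis of propagation that needs no decay of correlations.

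## 1. INTRODUCTION

A collective classifier propagates the observed labels of a network to its unlabeled nodes. Xiang and Neville [19] found that the ranking of estimated models can reverse as the labeled proportion grows. They explained that a misspecified family has a different best parameter at each proportion. The natural goal of learning is therefore to match the best parameter for the proportion at hand.

It is unclear when one network contains enough data for this. In [19], the effective sample size is argued to grow under stationarity and exponential correlation decay, and propagation is controlled when a Dobrushin-type coefficient is below one. Generalization from one network without such conditions, and average-case bounds on propagation, are left open. Later guarantees also rely on weak dependence, stable inference or a correct model (Section 7). These conditions exclude the misspecified, high-propagation models that motivate the question.

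We settle the within-network form of the question, in which the learner sees a random subset of the labels of the network it must classify. The difficulty is that these labels serve both to choose the parameter and to seed the inference. A label set aside for validation is lost to inference, and under strong propagation a few lost labels can change every prediction.

We find that the outcome depends on the number of classes. With two homophilous classes, a small constant fraction of the labels can always be withheld at almost no cost, provided that the inference rule is changed. With three classes, propagation can decode an error-correcting code, and $O(\sqrt n)$ labels can be worth a constant amount of accuracy.

## 2. BACKGROUND

### 2.1 Collective Classification with Markov Networks

Let $G=(V,E)$ have $n$ nodes and maximum degree at most $\Delta$. A *model* with $q$ classes is a distribution

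$$Q(\sigma)\propto\exp\Big(\sum_{i\in V}\varphi_i(\sigma_i)+\sum_{ij\in E}J_{ij}\mathbf 1\{\sigma_i=\sigma_j\}\Big),\qquad |J_{ij}|\le J. \tag{1}$$

This is the form used in the experiments of [19]. The self potentials $\varphi_i$ absorb the attributes and are arbitrary real functions. The model is *homophilous* if every $J_{ij}\ge0$. We write $\kappa=\Delta J$, which need not be small.

With two classes we use the labels $0$ and $1$. Conditioning a two-class homophilous model on some labels gives another such model. In each of them, increasing functions are positively correlated by the FKG inequality [8]. In particular, conditional marginals increase with the conditioning labels.

Let $y$ be the true labeling. Each node enters the labeled set $L$ independently with probability $p$. A *classifier* $g$ maps $(L,y_L)$ to a distribution $g_i(\cdot\mid y_L)$ for every $i\notin L$. We use the per-instance error rate of [19], averaged over $L$:

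$$\mathrm{Err}_p(g;y)=\frac1n\sum_{i\in V}\mathbb E\big[1-g_i(y_i\mid y_L)\ \big|\ i\notin L\big].$$

A model acts as a classifier through its exact conditional marginals.

### 2.2 Learning from One Network

We identify a model with its vector of potentials $(\varphi_i(a),J_{ij})$ and measure distances in the maximum norm. A *$(d,R)$-family* $\mathcal Q$ is a set of models on $G$ that has diameter at most $R$ and lies in an affine space of dimension at most $d$, where $d\ge1$. A template model with $d$ bounded parameters is an example. The *regret* of $g$ is

$$\max_y\Big[\mathrm{Err}_p(g;y)-\inf_{Q\in\mathcal Q}\mathrm{Err}_p(Q;y)\Big].$$

The classifier may depend on $G$, $\mathcal Q$ and $p$. Its competitor is chosen with knowledge of all of $y$.

Throughout, $p\in[p_0,1-p_0]$ for a fixed $p_0>0$. In Sections 4 and 5, $C$ denotes constants that depend only on $\Delta$, $J$ and $p_0$.

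## 3. A COMPARISON OF TWO AND THREE CLASSES

THEOREM 1. *For all $\Delta,J,p_0,\varepsilon>0$ there is a constant $K$ with the following property. If $n\ge Kd\log(R+2)$, then every homophilous two-class $(d,R)$-family admits a classifier with regret at most $\varepsilon$.*

Linear dependence on $d$ is necessary, as $d$ isolated nodes with free self potentials show.

THEOREM 2. *(a) For all $\Delta,J,p_0,\varepsilon>0$ there is a constant $K$ such that, if $n\ge K\big(d\log(nR+2)\big)^2$, then every $(d,R)$-family admits a classifier with regret at most $\varepsilon$.*

*(b) There are constants $\Delta,J,R,p_0,\varepsilon,c>0$ with the following property. For every large $d$, there are a network with $n\ge cd^2$ nodes, a homophilous three-class $(d,R)$-family and a proportion $p\in[p_0,1-p_0]$ for which every classifier has regret at least $\varepsilon$. The same holds for two classes with links of both signs.*

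The lower bound holds even when the labels are drawn from a member of the family.

### 3.1 Why is $\sqrt n$ always available?

The size of $L$ fluctuates by about $\sqrt n$. Withholding a small multiple of $\sqrt n$ labels therefore barely changes the distribution of any classifier's input, and these labels can be used for validation.

### 3.2 Why do two classes allow more?

Withholding $\delta n$ labels can change exact inference completely, for instance by reversing which class dominates a region. With two homophilous classes, however, the possible outcomes are nearly ordered within each of many local groups of nodes. The withheld labels can then send only one number to each group, and one number says little about the group's many weakly correlated unknown labels.

### 3.3 Why do three classes differ?

A chain of nodes restricted to the classes $\{1,2\},\{1,3\},\{2,3\},\{1,2\}$ can negate a bit using only homophilous links. The ordering is lost, and parity checks can be built.

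## 4. ERROR ANALYSIS OF COLLECTIVE INFERENCE WITH TWO CLASSES

All models in this section are homophilous with two classes. We first prove three lemmas. For a function of binary variables, $D_jf$ denotes its difference in coordinate $j$.

LEMMA 1. *Let $f$ take values in $[0,1]$ and be increasing or decreasing in each of its coordinates $\xi_j$. Let these be independent Bernoulli$(\rho)$ variables with $\rho\le1/2$. For every set $\Gamma$ of coordinates,*

$$\sum_{j\in\Gamma}\mathbb E|D_jf|\le\sqrt{|\Gamma|/\rho}.$$

PROOF. We have $\mathbb E[f(\xi)(\xi_j-\rho)]=\rho(1-\rho)\mathbb ED_jf$. Bessel's inequality gives $\rho(1-\rho)\sum_j(\mathbb ED_jf)^2\le\mathrm{Var}f\le1/4$. Monotonicity gives $|\mathbb ED_jf|=\mathbb E|D_jf|$. Now apply Cauchy–Schwarz. □

The next lemma retains the slack in the transport proof of the four functions theorem by Gozlan, Roberto, Samson and Tetali [10].

LEMMA 2. *Let $\mu$ be a positive distribution on $\{0,1\}^T$ such that $D_iD_j\log\mu\ge c_{ij}\ge0$ everywhere, for all $i\ne j$. Any two distributions $\nu,\nu'$ have a coupling $(X,X')$ with*

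$$\sum_{i\ne j}c_{ij}\,\mathbb P(X_i>X_i',\ X_j<X_j')\le\mathrm{KL}(\nu\|\mu)+\mathrm{KL}(\nu'\|\mu).$$

PROOF. Generate the coordinates in a fixed order. If the conditional probabilities of a $1$ at the current coordinate are $r$ and $r'$, compare both with the same fresh uniform variable. Given both histories, this coordinate of $X\vee X'$ has mean $\max(r,r')$, and that of $X\wedge X'$ has mean $\min(r,r')$. Since conditioning reduces entropy, the chain rule gives

$$H(X\vee X')+H(X\wedge X')\ge H(X)+H(X').$$

Also $\mathbb E\log\mu(Z)\le-H(Z)$ for every random vector $Z$. Hence

$$\mathbb E\log\frac{\mu(X\vee X')\,\mu(X\wedge X')}{\mu(X)\,\mu(X')}\le\mathrm{KL}(\nu\|\mu)+\mathrm{KL}(\nu'\|\mu).$$

The logarithm on the left telescopes into one term $D_iD_j\log\mu$ for each pair with $X_i>X_i'$ and $X_j<X_j'$. □

Fix $\tau\in(0,1)$. Call a node *moderate* if $|\varphi_i(1)-\varphi_i(0)|\le\log(1/\tau)$. Call a link *strong* if $J_{ij}\ge\tau$ and both of its ends are moderate. Given any other labels, a moderate node takes each value with probability at least $\tau e^{-\kappa}/2$. A non-moderate node takes the value that its self potential disfavors with probability at most $\tau e^\kappa$.

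LEMMA 3. *Let $i\ne j$ be joined by a path of at most $\ell$ strong links, and let $\lambda=\tau^5e^{-4\kappa}/2$. After conditioning on the labels of any nodes off this path, $4\,\mathrm{Cov}(\sigma_i,\sigma_j)\ge\lambda^\ell$.*

PROOF. Consider one strong link and condition on all other nodes. The resulting $2\times2$ table has odds ratio at least $e^{2\tau}$ and entries at least $(\tau e^{-\k\kappa}/2)^2$, where $\k\kappa$ is simply $\kappa$. Its covariance is therefore at least $2\tau(\tau e^{-\kappa}/2)^4=\lambda/4$. The two conditional means are increasing functions, so by FKG the bound survives removal of this conditioning.

For distinct nodes $u,v,w$, conditioning on $\sigma_v$ and using FKG gives

$$\mathrm{Cov}(\sigma_u,\sigma_w)\ge\frac{\mathrm{Cov}(\sigma_u,\sigma_v)\,\mathrm{Cov}(\sigma_v,\sigma_w)}{\mathrm{Var}\,\sigma_v}.$$

Since $\mathrm{Var}\,\sigma_v\le1/4$, induction along the path completes the proof. □

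### 4.1 Withholding labels

The following proposition is the core of the paper. It holds at every $p$, including proportions at which inference undergoes a phase transition.

PROPOSITION 1. *For every $\varepsilon>0$ and every sufficiently small $\delta>0$, depending only on $\varepsilon,\Delta,J,p_0$, the following holds. For each model $\bar Q$ there is a classifier $g$ such that*

$$\mathrm{Err}_{p-\delta}(g;y)\le\mathrm{Err}_p(Q;y)+\varepsilon$$

*for every labeling $y$ and every model $Q$ within distance $\delta$ of $\bar Q$.*

PROOF. For each $y$, let $Q_y$ minimize $\mathrm{Err}_p(Q;y)$ among these models. The error is affine in $g$, and there are finitely many labelings. By the minimax theorem, it suffices to fix an arbitrary distribution $\pi$ of $y$ and prove

$$\min_g\mathbb E_\pi\mathrm{Err}_{p-\delta}(g;y)\le\mathbb E_\pi\mathrm{Err}_p(Q_y;y)+\varepsilon. \tag{2}$$

Let $k$ and $b$ be large integers, and put $\gamma=b^{-2/3}$ and $\tau=b^{-2}$. We take $\delta\le\tau$. Moderate nodes and strong links refer to $\bar Q$.

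*Step 1: Reduction to a correlation.* Independently of $y$, draw nested sets $L^-\subset L\subset L^+$ with rates $p-\delta$, $p$ and $p+\gamma$, independently across nodes. The *withheld* nodes are $B=L\setminus L^-$, and the *test* nodes are $T=L^+\setminus L$. Let $\mathcal F$ be generated by the three sets and $y_{L^-}$. For $i\in T$, define

$$m_i=Q_y(\sigma_i=1\mid y_L),\qquad \bar y_i=\mathbb E[y_i\mid\mathcal F],\qquad z_i=y_i-\bar y_i.$$

Note that $\bar y_i$ is the posterior mean given $y_{L^-}$ alone. Since $|m_i-y_i|=m_i+y_i(1-2m_i)$,

$$\mathbb E\sum_{i\in T}|m_i-y_i|\ge\mathbb E\sum_{i\in T}\min(\bar y_i,1-\bar y_i)-2\,\mathbb E\sum_{i\in T}m_iz_i.$$

After division by $\gamma n$, the first two expectations are the two errors in (2). It remains to prove

$$\mathbb E\sum_{i\in T}m_iz_i\le\varepsilon\gamma n/2. \tag{3}$$

Let $y'$ be a conditionally independent copy of $y$ given $\mathcal F$, and define $m'$ from it in the same way. Then $\mathbb E[m_iz_i\mid\mathcal F]=\mathbb E[(m_i-m_i')z_i\mid\mathcal F]$.

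*Step 2: Groups.* Consider the graph of strong links on $V\setminus L^+$. In each component with at least $b$ nodes, choose a maximal set of *centers* at pairwise distances greater than $2b$. The balls of radius $b$ around the centers are disjoint, so there are at most $n/b$ centers.

If a node of $L^+$ has a strong link into such a component, assign it to one center within distance $2b$ of that link's other end. The nodes assigned to a center form a *group*. The groups depend only on $L^+$. Any two members of a group are joined by a path of at most $4b+2$ strong links whose interior avoids $L^+$.

*Step 3: Ungrouped test nodes.* Condition on $i\in T$. Let $\mathcal K$ and $\mathcal K^+$ be the components of $i$ in the graph of strong links after deleting $L$ and $L^+\setminus\{i\}$, respectively. If $i$ is ungrouped, then $|\mathcal K^+|\le\Delta b$.

Breadth-first search decides whether a component exceeds $\Delta b$ nodes by querying the status of at most $\Delta^2b$ nodes. Its transcripts at rates $p$ and $p+\gamma$ have KL divergence at most $Cb\gamma^2$. Pinsker's inequality and $\mathcal K^+\subset\mathcal K$ give

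$$\mathbb P(|\mathcal K^+|\le\Delta b<|\mathcal K|)\le C\gamma\sqrt b=Cb^{-1/6}.$$

Now suppose $|\mathcal K|\le\Delta b$. If $i$ is not moderate, then $|m_i-m_i'|\le C\tau$. Otherwise, every link leaving $\mathcal K$ ends in $L$, ends at a non-moderate node, or has weight below $\tau$ in $\bar Q$.

Given $L$, the probability that $\mathcal K$ has a neighbor in $B$ is at most $Cb\delta$. Suppose that it has none. Under either conditioned model, all unlabeled non-moderate neighbors of $\mathcal K$ take their favored values, except with probability $Cb\tau$. Given any two such configurations outside $\mathcal K$, the two log-weights on $\mathcal K$ differ by at most $Cb(\tau+\delta)$. Thus $|m_i-m_i'|\le C/b$.

The ungrouped nodes therefore contribute at most $Cb^{-1/6}\gamma n$ to (3).

*Step 4: Correlations within a group are weak.* Condition on $L^+$. Its nodes belong to $T$ independently, with probability $\rho=\gamma/(p+\gamma)$. For a group $\Gamma$, put $S=\Gamma\cap T$ and $s=\rho|\Gamma|$.

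Let $\nu$ be the marginal of $Q_y(\cdot\mid y_L)$ on $T$. For fixed $y$, the function $f_i=Q_y(\sigma_i=1\mid y_{L\setminus\{i\}})$ is monotone in the status of each other node $j$, in a direction determined by $y_j$. For distinct $i,j\in T$,

$$0\le\mathrm{Cov}_\nu(\sigma_i,\sigma_j)=\nu(\sigma_j=y_j)\,|D_jf_i|\le|D_jf_i|.$$

The last quantity does not depend on the status of $i$ or $j$. So Lemma 1 bounds $v_S:=\mathrm{Var}_\nu\big(\sum_{i\in S}\sigma_i\big)$ by

$$\mathbb E[v_S\mid L^+]\le s+\rho^2|\Gamma|\sqrt{|\Gamma|/\rho}=s+s^{3/2}.$$

For the true labels, use instead $f_i=\mathbb E_\pi\mathrm{Var}(y_i\mid y_{L^-\setminus\{i\}})$. This decreases as $L^-$ grows. Adding $j$ lowers it by at least $\mathbb E_\pi\mathrm{Cov}(y_i,y_j\mid y_{L^-\setminus\{i,j\}})^2$. Nodes of $L^+$ lie outside $L^-$ independently, with a probability in $[\rho,1/2]$ when $b$ is large. Hence Lemma 1 gives

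$$\mathbb E\Big[\sum_{i\ne j\in S}\mathrm{Cov}(y_i,y_j\mid\mathcal F)^2\ \Big|\ L^+\Big]\le s^{3/2}.$$

By Cauchy–Schwarz, $w_S:=\sum_{i,j\in S}|\mathrm{Cov}(y_i,y_j\mid\mathcal F)|$ satisfies $\mathbb E[w_S\mid L^+]\le s+s^{7/4}$.

There are at most $n/b$ groups, and their values of $s$ sum to at most $\rho n$. Concavity gives $\sum_\Gamma s^r\le\rho n(\rho b)^{r-1}$ for $0<r<1$. Since $\rho b\ge b^{1/3}$ and $\rho\le C\gamma$,

$$\mathbb E\sum_\Gamma\big(\sqrt{v_S}+\sqrt{w_S}\big)\le Cb^{-1/24}\gamma n. \tag{4}$$

*Step 5: Predictions within a group are nearly ordered.* Let $\mu$ be the marginal on $T$ of $\bar Q$, conditioned on $y_{L^-}$ and on the label $0$ at every node of $B$.

For a positive distribution on two bits, the odds ratio is $1+\mathrm{Cov}/(P_{10}P_{01})$. Hence FKG gives $D_iD_j\log\mu\ge0$. If $i$ and $j$ share a group, Lemma 3 improves this to

$$D_iD_j\log\mu\ge c_b:=\log(1+\lambda^{4b+2}).$$

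Passing from $\mu$ to $\nu$ changes the labels on $B$ and changes each potential by at most $\delta$. Before marginalization, this changes every log-weight by at most $\kappa|B|+\delta(n+|E|)$. Therefore $\mathrm{KL}(\nu\|\mu)\le C(|B|+\delta n)$. The same holds for the distribution $\nu'$ defined from $y'$.

Couple $\nu$ and $\nu'$ by Lemma 2. Let $N_S^+$ and $N_S^-$ count the nodes of $S$ with $X_i>X_i'$ and $X_i<X_i'$, respectively. Then

$$\mathbb E\sum_\Gamma N_S^+N_S^-\le C\delta n/c_b,\qquad\quad \sum_{i\in S}|X_i-X_i'|\le\Big|\sum_{i\in S}(X_i-X_i')\Big|+2N_S^+N_S^-.$$

Put $t=\sum_{i\in S}m_i$ and $t'=\sum_{i\in S}m_i'$. Averaging the second inequality over the coupling yields

$$\|m_S-m_S'\|_1\le|t-t'|+e_S,\qquad e_S:=\sqrt{v_S}+\sqrt{v_S'}+2\,\mathbb E_{X,X'}[N_S^+N_S^-]. \tag{5}$$

By (4),

$$\mathbb E\sum_\Gamma e_S\le Cb^{-1/24}\gamma n+C\delta n/c_b. \tag{6}$$

Thus the single number $t$ nearly determines all predictions in the group.

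*Step 6: One number is of little use.* Condition on $\mathcal F$ and fix a group. Divide $[0,|S|]$ into $k$ equal intervals. Let $I$ be the index of the interval containing $t$, and let $M^h=\mathbb E[m_S\mid\mathcal F,I=h]$.

Intervals of conditional probability below $k^{-2}$ have total probability at most $1/k$. For each other interval, apply (5) conditionally on both $t$ and $t'$ lying in it. Jensen's inequality gives

$$\mathbb E\big[\|m_S-M^I\|_1\mid\mathcal F\big]\le2|S|/k+k^2\,\mathbb E[e_S\mid\mathcal F].$$

Each $M^h$ is an $\mathcal F$-measurable vector in $[0,1]^S$. So $\langle M^h,z_S\rangle$ has conditional mean zero and conditional variance at most $w_S$. Using $|z_i|\le1$ and summing over $h$,

$$\mathbb E\big[\langle m_S,z_S\rangle\mid\mathcal F\big]\le2|S|/k+k^2\,\mathbb E[e_S\mid\mathcal F]+k\sqrt{w_S}.$$

Summing over the groups and using Step 3, (4) and (6), we obtain

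$$\frac1{\gamma n}\,\mathbb E\sum_{i\in T}m_iz_i\le C\Big(\frac1k+k^2b^{-1/24}+\frac{k^2\delta}{\gamma c_b}\Big).$$

Choosing $k$ large, then $b$ large, and finally $\delta$ small proves (3). □

## 5. ALGORITHM

Both upper bounds now follow by validating on the withheld labels.

**Algorithm 1** Selection with withheld labels

*Input:* Labels $y_L$ at rate $p$, a rate $\delta<p$, and classifiers $g^1,\dots,g^N$.

a) Place each node of $L$ in $B$ independently with probability $\delta/p$, and set $L^-=L\setminus B$.

b) Run every classifier on $y_{L^-}$.

c) Output the predictions of the classifier with the smallest total error on $B$.

LEMMA 4. *For any number of classes and every $y$, the output $\hat g$ satisfies*

$$\mathrm{Err}_p(\hat g;y)\le\min_h\mathrm{Err}_{p-\delta}(g^h;y)+C\delta+C\sqrt{\frac{\log(2N)}{\delta n}}.$$

PROOF. We may assume $\log(2N)\le\delta n$. Given $L^-$, let $\Lambda_h$ be the total error of $g^h$ on $V\setminus L^-$. Each of these nodes belongs to $B$ independently, with probability $r=\delta/(1-p+\delta)\ge\delta$. The error on $B$, divided by $r$, is an unbiased estimate $\hat\Lambda_h$ of $\Lambda_h$. Bernstein's inequality gives

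$$\mathbb E\max_h|\hat\Lambda_h-\Lambda_h|\le C\sqrt{n\log(2N)/\delta}.$$

The total error of $\hat g$ on $V\setminus L$ is at most $\min_h\Lambda_h+2\max_h|\hat\Lambda_h-\Lambda_h|$. Take expectations, use $\mathbb E\Lambda_h=(1-p+\delta)n\,\mathrm{Err}_{p-\delta}(g^h;y)$, and divide by $(1-p)n$. □

PROOF OF THEOREM 1. Take $\delta\le\varepsilon$ as in Proposition 1. By the volume bound, $\mathcal Q$ is covered by $N\le(1+2R/\delta)^d$ balls of radius $\delta$ with centers in $\mathcal Q$. Run Algorithm 1 on the classifiers that Proposition 1 supplies for these centers. Its regret is at most

$$C\varepsilon+C\sqrt{\frac{d\log(2+4R/\delta)}{\delta n}}.$$

Since $\delta$ does not depend on $n$, $d$ or $R$, rescaling $\varepsilon$ proves the theorem. □

PROOF OF THEOREM 2(a). We may assume that $\varepsilon$ is small. Models within distance $\varepsilon/(n+|E|)$ have conditional probabilities within a factor $e^{2\varepsilon}$. Run Algorithm 1 on a net of $\mathcal Q$ at this scale, with $\delta=\varepsilon/\sqrt n$. Pinsker's inequality gives $|\mathrm{Err}_p-\mathrm{Err}_{p-\delta}|\le C\varepsilon$ for every classifier. The regret is thus at most $C\varepsilon+C\big(\log(2N)/(\varepsilon\sqrt n)\big)^{1/2}$, where $\log N\le d\log(1+CRn/\varepsilon)$. Again rescale $\varepsilon$. □

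## 6. LOWER BOUND

We now prove Theorem 2(b).

### 6.1 The network

We use two standard facts about random $(5,10)$-regular parity-check matrices $H$ over $\mathbb F_2$, with $N$ columns and $N/2$ rows. With probability tending to one, $H$ has full row rank [15]. Also, for an absolute $\alpha>0$ and with probability tending to one, every set of $s\le\alpha N$ columns meets at least $3s$ rows [17, Ch. 8]. The underlying bipartite graph is simple with probability bounded away from zero.

For large even $N$, fix an $H$ with all three properties. At least $2\cdot3s-5s=s$ rows meet such a set of columns exactly once. Writing $|\cdot|$ for Hamming weight,

$$|u|\le\alpha N\quad\Longrightarrow\quad|Hu|\ge|u|. \tag{7}$$

Create a *variable node* with a bit $x_v$ for each column. Let $\partial c$ be the support of row $c$. For each even-weight pattern $a\in\{0,1\}^{\partial c}$, create nodes with bits $h_a$ and $w_{a,v}$, $v\in\partial c$. These nodes form the *gadget* of $c$, whose score is

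$$S_c=\sum_a\Big[h_a\Big(\sum_{v\in\partial c}w_{a,v}-\frac{19}2\Big)-\sum_{v\in\partial c}\mathbf 1\big\{w_{a,v}\ne\mathbf 1\{x_v=a_v\}\big\}\Big].$$

Given $x$, the bracket for $a$ has the unique maximizer $w_{a,v}=\mathbf 1\{x_v=a_v\}$, $h_a=\mathbf 1\{x_{\partial c}=a\}$. Its value there is $\frac12\mathbf 1\{x_{\partial c}=a\}$, and all other choices lose at least $1/2$. Call the gadget *good* if $S_c=1/2$. Otherwise $S_c\le0$, and the gadget is *bad*.

Let $Q_0\propto\exp(\beta\sum_cS_c)$. This is a two-class model of the form (1), with links of both signs, bounded degree and $n=\Theta(N)$.

To make it homophilous, rename the bits $0$ and $1$ as follows:

- at variable nodes, as the classes $1$ and $2$;
- at $w_{a,v}$, as the classes $3$ and $1+a_v$;
- at $h_a$, as the classes $3$ and $1$.

The indicator that $v$ and $w_{a,v}$ share a class is then $w_{a,v}\mathbf 1\{x_v=a_v\}$. The corresponding indicator for $w_{a,v}$ and $h_a$ is $(2-a_v)w_{a,v}h_a$ plus single-node terms. So the positive link weights $2\beta$ and $\beta/(2-a_v)$ reproduce $Q_0$, once the unused class at each node is forbidden.

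We forbid it by a self potential $-M$ common to the whole family. For fixed $n$, all errors below converge as $M\to\infty$, uniformly over classifiers. A large finite $M$ therefore suffices, and we work with bits from now on.

Adding an even-weight vector to $x_{\partial c}$ merely permutes the patterns $a$. Choose such a vector to turn $x_{\partial c}$ into $(0,\dots,0)$ or $(1,0,\dots,0)$, and reindex the gadget accordingly. Let the *type* $\omega_c$ record the parity of $x_{\partial c}$, the reindexed gadget bits, and which of those nodes lie in $L$.

Let $y\sim Q_0$. The total weight of a gadget depends on $x$ only through its parity, and $H$ has full row rank. Hence the types are independent and identically distributed. Each gadget is bad with probability $O(e^{-\beta/2})$.

Fix a small constant $\eta\le\alpha/2$, to be chosen below. Then fix $\beta$ so that the expected number of bad gadgets is at most $\eta N/20$.

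### 6.2 A proportion at which every classifier fails

Draw $y'$ from $Q_0(\cdot\mid y_L)$. Let $u=x+x'\in\mathbb F_2^N$ be the difference between $y$ and $y'$ on the variable nodes. Define

$$A=-\log\mathbb P\big(|u|\le\eta N\ \big|\ y,L\big)\ge0.$$

Given $y$ and $L$, the weight of $u$ has the form

$$\mathbf 1\{u_v=0\text{ for all labeled }v\}\prod_c\Psi(u_{\partial c},\omega_c),$$

where $\Psi$ is bounded above and below by positive constants depending on $\beta$. Changing one type therefore changes $A$ by $O_\beta(1)$. So does revealing one variable node, because setting $u_v$ to zero changes its weight by a bounded factor and preserves $|u|\le\eta N$. The Efron–Stein inequality and differentiation in $p$ give

$$\mathrm{Var}A\le C_\beta N,\qquad\Big|\frac{d}{dp}\mathbb EA\Big|\le C_\beta N.$$

At $p=1$ we have $A=0$. At $p=0$ the weight depends only on $Hu$. By (7), each coset of $\ker H$ contains at most one vector of weight at most $\eta N$, so $A\ge(N/2)\log2$. For large $N$ we can therefore choose $p$, bounded away from zero, such that

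$$\mathbb EA=1+2\sqrt{C_\beta N}. \tag{8}$$

Chebyshev's inequality gives $\mathbb P(A\ge1)\ge3/4$. Hence $\mathbb P(|u|>\eta N)\ge\frac34(1-e^{-1})>0.47$.

Both $y$ and $y'$ have law $Q_0$, and every nonzero entry of $Hu$ comes from a bad gadget in one of them. By Markov's inequality, $|Hu|\le\eta N$ with probability at least $0.9$. When both events occur, (7) forces $|u|>\alpha N$. Thus $\mathbb E|u|\ge\alpha N/3$, which also shows $p\le1-\alpha/3$.

A bit with posterior mean $r$ has Bayes error $\min(r,1-r)\ge r(1-r)$. The latter is half the probability that two posterior draws disagree. Consequently, every classifier has expected total error at least $\alpha N/6$.

### 6.3 A few parameters suffice to succeed

Choose variable nodes $v_1,v_2,\dots$ independently and uniformly. Let $o_j$ be the bit $x_{v_j}$, flipped independently with probability $1/4$. Given these nodes and $o_1,\dots,o_k$, the labeling $y$ has law

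$$Q_\theta\propto Q_0\cdot\exp\Big(\sum_{j\le k}\theta_jx_{v_j}\Big),\qquad\theta_j=(2o_j-1)\log3.$$

Define $u$ and $A_k$ as before, with $Q_\theta(\cdot\mid y_L)$ in place of $Q_0(\cdot\mid y_L)$, and put $e_k=\mathbb E|u|/N$.

Condition on $y$, $L$ and the first $k$ observations. Let $r_v$ be the probability that $u_v=1$, and let $r_v'$ be the same probability given $|u|\le\eta N$. The average of $r'_v$ over $v$ is at most $\eta$. By Bayes' rule, observing $v$ next lowers $A_k$ in expectation by

$$\mathrm{kl}\Big(\frac34\,\Big\|\,\frac34-\frac{r_v}2\Big)-\mathrm{kl}\Big(\frac34\,\Big\|\,\frac34-\frac{r_v'}2\Big)\ \ge\ \frac{r_v^2}2-r_v'.$$

Here $\mathrm{kl}$ is the Bernoulli divergence. We bounded the first term by Pinsker's inequality and the second by convexity. Averaging gives

$$\mathbb EA_k-\mathbb EA_{k+1}\ge e_k^2/2-\eta.$$

Since $A_k\ge0$, some $k\le\lceil\mathbb EA_0/\eta\rceil$ has $e_k\le2\sqrt\eta$. By (8), this $k$ is $O(\sqrt N)$.

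If a gadget is good in both $y$ and $y'$ and $u_{\partial c}=0$, the two labelings agree on it. The expected total error of $Q_\theta$ is the expected number of disagreements between $y$ and $y'$. It is therefore at most $C_0\sqrt\eta N$ for an absolute constant $C_0$.

With probability $1-o(1)$, no node occurs three times among $v_1,\dots,v_k$. By Markov's inequality, we may fix such a sequence for which the expected total error is at most $2C_0\sqrt\eta N$. Choose $\eta$ so that $2C_0\sqrt\eta\le\alpha/12$.

The family $\{Q_\theta:\theta\in[-\log3,\log3]^k\}$ has dimension $O(\sqrt n)$ and diameter at most $4\log3$. Under the joint law of $(\theta,y)$, every classifier has expected total error at least $\alpha N/6$, while $Q_\theta$ has at most $\alpha N/12$. Dividing by $(1-p)n$ gives a regret bounded below by a positive constant. Taking $N$ to be a small multiple of $d^2$ proves Theorem 2(b). □

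## 7. RELATED WORK

The closest guarantees for collective classification are those of London, Huang and Getoor [13]. They prove generalization from a single large example under weak dependence of the data and stability of inference. Dagan et al. study learning under Dobrushin's condition [4], and estimation in well-specified Ising models [5]. Keriven and Viegas [11] treat generalization from one graph in latent position models. Transductive bounds for graph regularization use stability [2] or the complexity of an algorithm's possible outputs [7]. Theorem 1 needs neither a model of the data nor stability of the competing classifiers. Luo and Barber [14] prove limits on assumption-free, black-box comparison of algorithms. Theorem 2(b) instead concerns prediction, with a fully known family.

Another line of work studies randomly revealed labels. Montanari [16] shows that they reduce average posterior correlations. El Alaoui and Montanari [6] deduce that local inference is optimal on amenable graphs at almost every proportion. Both assume that the labels come from the model. Proposition 1 covers arbitrary labels, all bounded-degree graphs and every proportion bounded away from $0$ and $1$.

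Several ingredients of our proofs are borrowed. Lemma 1 is the standard influence bound for monotone functions. The square-root window in Step 3 is the finite-size argument of Chayes et al. [3]. The entropy inequality in Lemma 2 is from [10], and Liu and Yin [12] use related consequences of supermodularity for approximate counting. Ruling out nearby disagreements of opposite signs is in the spirit of Aizenman, Kesten and Newman [1]. Sharp decoding thresholds for codes of large distance are due to Tillich and Zémor [18]. Goldberg and Jerrum [9] found a computational distinction between two and three classes in ferromagnetic models with fields. Our results give a statistical counterpart.

## 8. CONCLUSIONS AND FUTURE WORK

We determined how many parameters one partially labeled network can support when the model is misspecified and propagation is strong. For two homophilous classes, the number is proportional to $n$. Adding a third class, or allowing links of both signs, reduces it to $\sqrt n$ up to logarithmic factors in the worst case.

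Three questions remain. First, Theorem 1 is statistical: its classifier comes from a minimax argument, and we give no polynomial-time implementation. Second, our proof takes $\delta=\exp(-\mathrm{poly}(1/\varepsilon))$, because Lemma 3 is exponential in the path length. We do not know whether polynomial dependence on the accuracy is possible. Third, it would be useful to replace the degree bound with a bound on the total link weight at each node.
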